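\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.9in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\pf}{\noindent\underline{Proof:} }
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Imputation of partly interval censored times\\ and the shrinkage of Cox regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the direction of the asymptotic bias that arises when censoring intervals are replaced by their mid-points and a proportional hazards model is fitted by partial likelihood. With one covariate, the limit of the estimate always lies between zero and the true coefficient. The baseline hazard, the proportion of exact event times and the inspection process are arbitrary, provided inspections are independent of the covariate and the event time. The same holds for any order-preserving imputation rule that ignores the covariate. With several independent covariates, every coefficient shrinks if the covariates are log-concave. Every coefficient also shrinks if the extreme cumulative hazards at the end of follow-up satisfy $\sqrt{H_+}-\sqrt{H_-}\le1$. Both conditions are sharp. Log-concavity characterizes the adjusting covariates that can never inflate a moderate treatment effect, and the constant $1$ cannot be increased. Without such conditions, the coefficient of a randomized treatment can be inflated by an arbitrarily large factor.
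\end{abstract}

\section{Introduction}
Interval censored survival times are often replaced by single values so that Cox's partial likelihood can be applied. The bias caused by this practice, and by related errors in event times, has been studied by Law and Brookmeyer (1992), Hertz-Picciotto and Rockhill (1997), Korn et al.\ (2010), Zeng et al.\ (2015) and Oh et al.\ (2018), among others. These studies use simulations, approximations or calculations in particular models.

Ma et al.\ (2019) use mid-point imputation as a competitor to their penalized likelihood method for partly interval censored data. Their Tables 3--5 contain 53 biases for this competitor, covering three baseline hazards, up to three covariates and proportions of exact times from 0\% to 50\%. Read as relative biases (see Section~\ref{sec:app}), all 53 point towards zero. In this paper we ask whether that is forced, and we give conditions, with converses, under which it is.

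The closest theorems concern omitted covariates. Struthers and Kalbfleisch (1986) and Bretagnolle and Huber-Carol (1988) showed that omitting independent covariates shrinks the coefficient of a single retained covariate. With several retained covariates, the latter authors obtained shrinkage up to some fixed follow-up time. Kosorok et al.\ (2004) studied signs and directions under misspecified frailty, and Li and Ryan (2004) studied shrinkage under errors in independent covariates. We know of no general theorem for imputed event times.

The frailty argument does not carry over, for two reasons. First, with one covariate, frailty moves the hazard ratio towards one at every time, whereas imputation can move it away from one over a whole interval. Second, imputed data are not independently censored, since one inspection schedule determines both the error in the event time and the censoring time. We therefore compare events with risk sets over the whole of follow-up, by means of a distribution-free inequality (Lemma~\ref{lem:age}).

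Section~\ref{sec:form} describes the data and the limiting partial likelihood. Section~\ref{sec:asym} states the shrinkage theorems and Section~\ref{sec:sharp} their converses. Section~\ref{sec:app} returns to the designs of Ma et al.\ (2019), and Section~\ref{sec:conc} concludes. All proofs are in the Appendices.

\section{Partial likelihood formulation}\label{sec:form}
Given a covariate vector $X\in\mathbb R^p$, let the event time $Y$ have cumulative hazard $H_0(t)\,r$, where $r=e^Z$ and $Z=\beta^TX$. We take $H_0$ to be an increasing bijection of $[0,\infty)$ and call $A=H_0(Y)$ the \emph{age} at the event. Given $X$, it is exponential with rate $r$.

A \emph{recording scheme} consists of a random element $\xi$ and measurable functions
\[
 T=\varphi(A,\xi)\in[0,\infty],\qquad C=C(\xi)\in[0,\infty].
\]
The analyst has $n$ independent copies of $(X,\min(T,C),\delta)$, where $\delta=\ind\{T\le C,\ T<\infty\}$, and treats them as right censored data.

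For partly interval censoring, $\xi$ is the closed set of times at which the individual is monitored. It contains $0$, and $C=\sup\xi$. If $Y>C$ we put $T=\infty$. Otherwise the observed interval has end-points $t^L=\sup(\xi\cap[0,Y))$ and $t^R=\inf(\xi\cap[Y,\infty))$, and $T=(t^L+t^R)/2$. We call this a \emph{mid-point scheme}. The set $\xi=[0,\infty)$ gives an exact time, and a finite set gives left, interval or right censoring. Imputing either end-point, or a random point of the interval, also gives a recording scheme. So does a frailty $\xi$, with $T=H_0^{-1}(A/\xi)$.

Imputation can produce ties, and we treat the corrections of Breslow (1974) and Efron (1977) together. Let $\nu$ be the unit mass at $1$ for the former and the uniform law on $(0,1]$ for the latter. Put $F(dt)=P(\delta=1,\,T\in dt)$ and $\mu=F\otimes\nu$. For $\omega=(t,\theta)$, define the at-risk weight
\[
 R_\omega=\ind\{C\ge t\}\big(\ind\{T>t\}+\theta\,\ind\{T=t\}\big).
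\]
The limiting log partial likelihood is
\begin{equation}\label{ell}
 \ell(b)=E(\delta\, b^TX)-\int\log E\big(R_\omega e^{b^TX}\big)\,\mu(d\omega).
\end{equation}
We write $U=(U_1,\dots,U_p)^T$ for its gradient. For a linear function $\psi=v^TX$ we put
\begin{equation}\label{score}
 U_\psi(b)=v^TU(b)=E(\delta\psi)-\int\frac{E(R_\omega\psi e^{b^TX})}{E(R_\omega e^{b^TX})}\,\mu(d\omega).
\end{equation}

The following example shows why a comparison at each fixed time cannot work. Let $H_0(t)=t$. Observe $Y$ exactly with probability $\pi\in(0,1)$, and otherwise inspect once, at time $2$. For $1<t<2$, recorded events occur among those at risk at rate
\[
 \frac{\pi re^{-rt}}{\pi e^{-rt}+(1-\pi)e^{-2r}}=\frac{r}{1+(\pi^{-1}-1)e^{-r(2-t)}}.
\]
The last denominator decreases in $r$. Hence every hazard ratio is exaggerated throughout $(1,2)$.

\section{Asymptotic properties}\label{sec:asym}
\subsection{Assumptions and a basic inequality}
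We use the following assumptions.
\begin{enumerate}
\item[A1.] The covariance matrix of $X$ is non-singular, and $Ee^{b^TX}<\infty$ for all $b$.
\item[A2.] $\xi$ is independent of $(X,Y)$, and $P(\delta=1)>0$.
\item[A3.] $\varphi(a,\xi)$ is nondecreasing in $a$.
\end{enumerate}
All the examples above satisfy A3. A scheme is called \emph{coarse} if there is no nondecreasing function $e$ with $A=e(T)$ almost surely on $\{\delta=1\}$. A mid-point scheme is coarse whenever $P(\delta=1,\,t^L<t^R)>0$. Indeed, given $\xi$, the law of $A$ is continuous, while $T$ is constant on each gap of $\xi$.

The first lemma is of a standard type (Struthers and Kalbfleisch, 1986; see also Akhmedov, 2026). We include a proof because we allow ties, dependent censoring and unbounded follow-up.

\begin{lem}\label{lem:limit}
Under A1 and A2, $\ell$ is finite, differentiable and strictly concave, and has a maximizer $\beta^*$. The partial likelihood estimate converges in probability to $\beta^*$.
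\end{lem}
\pf See Appendix~\ref{app:lem}.\qed

Let $\tau\in(0,\infty]$ be the essential supremum of $A$ on $\{\delta=1\}$. For a mid-point scheme, this is the baseline cumulative hazard at the end of follow-up. If $\tau=\infty$, we read $[0,\tau]$ as $[0,\infty)$. Put $S(a)=P(A>a)$ and $G(t)=P(C\ge t)$. For $\mu$-almost every $\omega$ we have $ER_\omega>0$, and we define the \emph{equivalent age} $a_\omega$ of the risk set by
\begin{equation}\label{age}
 S(a_\omega)=ER_\omega/G(t).
\end{equation}
Thus $a_\omega$ is the age at which an exactly observed cohort would be depleted to the same extent. Since $R_\omega=\ind\{C\ge t\}$ almost surely on $\{A>\tau\}$, we have $a_\omega\le\tau$.

The next lemma says that, over the whole study, recorded events are stochastically older than the risk sets in which they occur. It allows arbitrary dependence between the censoring time and the recording error through $\xi$.

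\begin{lem}\label{lem:age}
Under A2, for every $a\ge0$,
\[
 \mu\{\omega:a_\omega>a\}\le P(\delta=1,\ A>a).
\]
\end{lem}
\pf See Appendix~\ref{app:lem}.\qed

\subsection{Shrinkage of the linear predictor}
\begin{theo}\label{th:ray}
Assume A1 and A2, and let $\beta\neq0$. Let $\kappa$ maximize $k\mapsto\ell(k\beta)$. Then\\
(1) $\kappa\le1$, and $\kappa<1$ if the scheme is coarse;\\
(2) $\kappa\ge0$ if A3 holds;\\
(3) $\beta^*=\kappa\beta$ if $p=1$, and more generally if $E(X\mid Z)$ is an affine function of $Z$.
\end{theo}
\pf See Appendix~\ref{app:ray}.\qed

With one covariate, therefore, mid-point imputation of nondegenerate intervals always gives
\[
 0\le\beta^*/\beta<1.
\]
Part (3) also covers correlated normal covariates, by the linear conditional mean argument of Li and Duan (1989). Part (1) does not need A3, so it applies to recording errors that do not preserve order.

Assumptions A1--A3 survive the replacement of $C$ by $\min(C,t)$, as long as some events remain. In the example of Section~\ref{sec:form}, the exaggeration on $(1,2)$ thus never makes up for the earlier loss, wherever the analysis is stopped.

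The range $(0,1)$ cannot be narrowed. Take a binary covariate, one common inspection at age $a$, and Breslow's correction. Then (\ref{score}) gives $e^{\beta^*}=(1-e^{-ae^\beta})/(1-e^{-a})$, and $\beta^*/\beta$ takes every value in $(0,1)$ as $a$ varies.

\subsection{Shrinkage of each coefficient when the covariates are independent}
Theorem~\ref{th:ray} does not in general control individual coefficients. For this we use either of two further conditions.
\begin{enumerate}
\item[B1.] Each $X_j$ has a log-concave density, with at most one exception. The exceptional covariate takes the values $0$ and $1$ with probability $1/2$ each and has $|\beta_j|\le\log3$.
\item[B2.] $Z$ is bounded, $\tau<\infty$ and $\sqrt{H_+}-\sqrt{H_-}\le1$, where $H_+=\tau\operatorname{ess\,sup}r$ and $H_-=\tau\operatorname{ess\,inf}r$.
\end{enumerate}

\begin{theo}\label{th:box}
Assume A1--A3, that $X_1,\dots,X_p$ are independent, and that B1 or B2 holds. If $\beta_j=0$ then $\beta_j^*=0$. Otherwise
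\[
 0\le\beta_j^*/\beta_j\le1,
\]
and the upper inequality is strict if the scheme is coarse.
\end{theo}
\pf See Appendix~\ref{app:box}.\qed

Condition B1 places no limit on follow-up. After a linear change of covariates, it covers a balanced trial with hazard ratio in $[1/3,3]$ adjusted for any multivariate normal vector. For frailty schemes, it gives the conclusion of Bretagnolle and Huber-Carol (1988) with no time restriction, when censoring is independent of $X$.

Condition B2 places no limit on the shapes of the covariate distributions. It holds, for example, if all individual probabilities of an event by the end of follow-up are below 63\%, or if all lie between 23\% and 89\%.

The score inequalities behind Theorems~\ref{th:ray}(1,2) and \ref{th:box} can be added over finitely many strata. These results therefore hold for the stratified partial likelihood when their assumptions hold in each stratum. The baseline hazard and the inspection process may then differ between strata.

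\section{Sharpness of the conditions}\label{sec:sharp}
In this section $p=2$ and $H_0(t)=t$. The treatment indicator $X_1$ takes the values $0$ and $1$ with probability $1/2$ each and is independent of the adjusting covariate $X_2$. We assume A1 and A2. The results hold for either correction for ties.

\begin{theo}\label{th:conv}
(1) $X_2$ has a log-concave density if and only if $\beta_1^*\le\beta_1$ for every $\beta_1\in(0,\log3]$, every $\beta_2$ and every mid-point scheme.\\
(2) Let $0<l<h$ with $\sqrt h-\sqrt l>1$. There are a two-valued $X_2$, coefficients with $\beta_1>0$, and a mid-point scheme such that $l\le H_-\le H_+\le h$ and $\beta_1^*>\beta_1$.
\end{theo}
\pf See Appendix~\ref{app:conv}.\qed

Outside B1 and B2 there is no upper bound at all, even when everyone has the same inspection times.

\begin{theo}\label{th:unb}
Fix $\beta_1>0$ and $K<\infty$. There are a three-valued $X_2$, a coefficient $\beta_2$ and two inspection times, common to all individuals, for which mid-point imputation gives $\beta_1^*>K$.
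\end{theo}
\pf See Appendix~\ref{app:unb}.\qed

The construction uses a rare and very strong risk factor. Stratifying the same data on $X_2$ would give $0\le\beta_1^*<\beta_1$.

\section{Application to the designs of Ma et al.}\label{sec:app}
In the simulations of Ma et al.\ (2019), an event time is observed exactly with probability $\pi^E$. Otherwise it is compared with two inspection times generated independently of the covariates and of the event time. Mid-point imputation then gives a coarse scheme satisfying A2 and A3 for every $\pi^E<1$.

Their Simulation 1 has one covariate, so Theorem~\ref{th:ray} applies. Simulations 2 and 3 have covariates $(u_1,5u_2,7u_3)$ and $(u_1,7u_2)$. We take the $u_j$ to be independent uniform variables, so that B1 holds and Theorem~\ref{th:box} applies. It also applies if $u_1$ is a balanced binary variable, since its coefficients $0.75$ and $0.25$ are below $\log3$.

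The tabulated biases appear to be relative biases. For example, in Simulation 2 with $n=500$ and $\pi^E=0$, the entry for $\beta_2=-0.5$ is $-0.226$, the standard error is $0.042$ and the coverage is $0.242$. This coverage matches an absolute error of $0.113$, whereas an error of $0.226$ would give coverage near zero. On this reading, all 53 entries have the sign that Theorems~\ref{th:ray} and \ref{th:box} prescribe for the limit.

The inequalities are strict. Hence an interval centred at the mid-point estimate, with length tending to zero, has limiting coverage zero for each nonzero coefficient, however close $\pi^E$ is to one.

\section{Conclusion}\label{sec:conc}
When inspections are independent of covariates and event times, imputation cannot asymptotically exaggerate or reverse the coefficient of a single covariate. For independent covariates, the same is true of each coefficient under log-concavity or a bound on the spread of the cumulative hazards. Both conditions are sharp in the sense of Theorem~\ref{th:conv}. An adjusted analysis of a randomized trial is therefore not automatically conservative, whereas a stratified analysis of treatment alone is, provided hazards are proportional within strata.

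Our results concern the limit $\beta^*$, and we make no claim about finite sample bias. They do not cover inspection or censoring that depends on the covariates within strata.

\section*{Appendices}
\appendix
\section{Proofs of Lemmas \ref{lem:limit} and \ref{lem:age}}\label{app:lem}
\paragraph{Lemma \ref{lem:limit}.}
Put $q(\omega)=F(t,\infty)+\theta F\{t\}$, so that $q(\omega)\le ER_\omega$. For uniform $\nu$, the image of $\mu$ under $q$ is Lebesgue measure on $(0,P(\delta=1))$. Taking $\theta=1$ only increases $q$, so $\mu(q\le s)\le s$ in both cases. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
 q(\omega)^2/Ee^{-b^TX}\le E\big(R_\omega e^{b^TX}\big)\le Ee^{b^TX}.
\end{equation}
Hence $\ell$ is finite. The logarithm in (\ref{ell}) is convex in $b$, which justifies differentiation under the integral.

The conditional density of $A$ given $X$ is positive. Thus $E(\delta\mid X)>0$, and $E(R_\omega\mid X)>0$ whenever $ER_\omega>0$. With A1, this gives strict concavity. By monotone convergence it also gives, for $v\ne0$,
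\[
 \lim_{s\to\infty}\ell(sv)/s=E\{\delta(v^TX-\operatorname{ess\,sup}v^TX)\}\in[-\infty,0).
\]
A maximizer therefore exists.

Up to a term free of $b$, the log partial likelihood divided by $n$ is (\ref{ell}) evaluated at the empirical law. For Efron's correction, $\theta$ is then uniform on $\{1/k,\dots,1\}$ at a time with $k$ events. Fix $b$. By the Glivenko--Cantelli theorem, the empirical version of $E(R_\omega e^{b^TX})$ converges uniformly in $\omega$. If $\log$ is replaced by the Lipschitz function $\max(\log,-K)$, the empirical criterion consequently converges by the law of large numbers. Here the averages over $\theta$ are Riemann sums at atoms of $F$, and elsewhere $E(R_\omega e^{b^TX})$ does not depend on $\theta$.

Both (\ref{cs}) and $\mu(q\le s)\le s$ also hold for the empirical law. The truncation error is therefore at most $\int_0^1(\log Ee^{-b^TX}-2\log s-K)_+\,ds$, with the true or empirical expectation as appropriate. Letting $n\to\infty$ and then $K\to\infty$ gives pointwise convergence to $\ell$. For concave functions whose limit has a unique maximizer, this implies convergence of the maximizers (Andersen and Gill, 1982, Appendix II).\qed

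\paragraph{Lemma \ref{lem:age}.}
The case $a=0$ is trivial, so let $v=S(a)\in(0,1)$. Since $a_{(t,1)}\le a_{(t,\theta)}$, it suffices to treat uniform $\nu$. Map the recorded time axis $[0,\infty)$ increasingly onto $[0,1)$, send $C=\infty$ to $1$, and leave $T=\infty$ unchanged. We may thus assume that $C\le1$ and $\delta=\ind\{T\le C\}$.

Put $s(\xi)=P(\delta=0\mid\xi)$, and define
\[
 D(B)=E[\{v-s(\xi)\}\ind\{C\in B\}],\qquad \bar D(B)=E[\{v-s(\xi)\}_+\ind\{C\in B\}].
\]
Then $\bar D$ is a nonnegative measure and $D\le\bar D$. Let $Q(t)=vG(t)-ER_{(t,1)}$. Since $R_{(t,1)}=1-\delta\ind\{T<t\}-(1-\delta)\ind\{C<t\}$ and $C$ is a function of $\xi$,
\[
 Q(t)=v-1+F[0,t)-D[0,t).
\]
We have $Q(0)<0$ and $Q(2)=0$. By (\ref{age}), $a_\omega>a$ exactly when $Q(t)+(1-\theta)F\{t\}>0$.

Let $\Phi$ be continuously differentiable, with $\Phi=0$ on $(-\infty,0]$ and $0\le\Phi'\le1$. Write $F^c$ and $D^c$ for the continuous parts of $F$ and $D$. The chain rule for functions of bounded variation gives
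\begin{align*}
 0&=\Phi(Q(2))-\Phi(Q(0))\\
 &=\int\Phi'(Q)\,d(F^c-D^c)+\sum_t\big[\Phi(Q(t)+F\{t\}-D\{t\})-\Phi(Q(t))\big]\\
 &\ge\int\!\!\int_0^1\Phi'\big(Q(t)+(1-\theta)F\{t\}\big)\,d\theta\,F(dt)-\bar D[0,1].
\end{align*}
Letting $\Phi'$ increase to the indicator of $(0,\infty)$, we obtain $\mu(a_\omega>a)\le E\{v-s(\xi)\}_+$. Finally, $P(A>a\mid\xi)=v$ by A2, so $P(\delta=1,\,A>a\mid\xi)\ge\{v-s(\xi)\}_+$.\qed

\section{Proof of Theorem \ref{th:ray}}\label{app:ray}
For $c\in\mathbb R^p$ and $a\ge0$, define the probability measure
\[
 P_{c,a}(dx)\ \propto\ \exp\big(c^Tx-ae^{\beta^Tx}\big)\,P(X\in dx),
\]
with expectation $E_{c,a}$ and covariance $\Cov_{c,a}$. For a linear function $\psi$ of $X$, Bayes' formula gives
\begin{align*}
 m(a)&:=E(\psi\mid A=a)=E_{\beta,a}\psi,\\
 B(a)&:=E(\psi e^{b^TX}\mid A=a)/w(a)=E_{b+\beta,a}\psi,\qquad w(a):=E(e^{b^TX}\mid A=a),\\
 \bar B(a)&:=E(\psi e^{b^TX}\mid A>a)/E(e^{b^TX}\mid A>a)=E_{b,a}\psi.
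\end{align*}
Differentiation gives
\begin{equation}\label{der}
 \frac{\partial}{\partial a}E_{c,a}\psi=-\Cov_{c,a}(\psi,r),\qquad
 \frac{\partial}{\partial c_k}E_{c,a}\psi=\Cov_{c,a}(\psi,X_k).
\end{equation}
The next two lemmas serve for both Theorems~\ref{th:ray} and \ref{th:box}.

\begin{lem}\label{lem:upper}
Assume A1 and A2. Suppose that on $[0,\tau]$\\
(i) $w$ is nonincreasing;\\
(ii) $m$, $B$ and $\bar B$ are strictly decreasing;\\
(iii) $\bar B\ge m$.\\
Then $U_\psi(b)\le0$, with strict inequality if the scheme is coarse.
\end{lem}
\pf We first bound the mean of one risk set by a Neyman--Pearson argument. Fix $\omega$ with $ER_\omega>0$, and put $f(a)=E(R_\omega\mid A=a)/G(t)$. Since $C$ is independent of $A$, we have $0\le f\le1$. Also $f=1$ almost everywhere beyond $\tau$, and $Ef(A)=S(a_\omega)$.

By (\ref{der}), $\bar B'(a)=-E_{b,a}(r)\{B(a)-\bar B(a)\}$, so (ii) gives $B\ge\bar B$ on $[0,\tau]$. Put
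\[
 k(a)=w(a)\{B(a)-\bar B(a_\omega)\}.
\]
Then $k(a_\omega)\ge0$ and $E[k(A)\ind\{A>a_\omega\}]=0$. By (i) and (ii), $k(a)>k(a_\omega)$ for $a<a_\omega$. For $a_\omega<a\le\tau$ we have $k(a)\le k(a_\omega)$, because $k(a)$ is either negative or a product of nonnegative factors no larger than those at $a_\omega$. Given $A$, the weight $R_\omega$ is independent of $X$. Hence
\begin{align}
 \frac{E[R_\omega e^{b^TX}\{\psi-\bar B(a_\omega)\}]}{G(t)}&=E\{f(A)k(A)\}\nonumber\\
 &=E\big[\big(f(A)-\ind\{A>a_\omega\}\big)\{k(A)-k(a_\omega)\}\big]\ \ge\ 0.\label{np}
\end{align}
The ratio in (\ref{score}) is therefore at least $\bar B(a_\omega)$, and by (iii) at least $m(a_\omega)$. Since $E(\delta\psi)=E\{\delta m(A)\}$,
\begin{equation}\label{chain}
 U_\psi(b)\le E\{\delta m(A)\}-\int m(a_\omega)\,\mu(d\omega)\le0.
\end{equation}
The last step is Lemma~\ref{lem:age}: the two measures compared there live on $[0,\tau]$ and have the same total mass, and $m$ is decreasing.

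Now suppose $U_\psi(b)=0$. Then (\ref{np}) is an equality for $\mu$-almost all $\omega$. This forces $f=0$ almost everywhere below $a_\omega$, and then $f=1$ above $a_\omega$ because $Ef(A)=S(a_\omega)$. Let $e(t)$ be the essential infimum of $A$ on $\{\min(T,C)\ge t\}=\{R_\omega>0\}$. The function $e$ is nondecreasing, and we have just shown that $a_\omega=e(t)$ for $\mu$-almost all $\omega$. Equality in (\ref{chain}) now reads
\[
 E[\delta\{m(A)-m(e(T))\}]=0.
\]
For rational $s$, the event $\{A\le s,\ \min(T,C)\ge t\}$ is null whenever $e(t)>s$. Taking countable unions shows that $A\ge e(T)$ almost surely on $\{\delta=1\}$. As $m$ is strictly decreasing, $A=e(T)$ there, so the scheme is not coarse.\qed

\begin{lem}\label{lem:lower}
Assume A1--A3. Then $U_Z(0)\ge0$. If the covariates are independent, then also $\beta_jU_j(b)\ge0$ whenever $b_j=0$.
\end{lem}
\pf Let $\psi=Z$ and $b=0$ in the first case, and $\psi=\beta_jX_j$ in the second. Write $A=\zeta e^{-Z}$, where $\zeta$ is standard exponential and independent of $(X,\xi)$. In both cases $\psi$ is independent of $(Z-\psi,\,b^TX,\,\zeta,\,\xi)$. Given these variables, A3 shows that $\delta$ is nondecreasing and $R_\omega$ is nonincreasing in $\psi$. Chebyshev's covariance inequality gives
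\[
 E(\delta\psi)\ge E(\delta)E(\psi),\qquad E(R_\omega\psi e^{b^TX})\le E(R_\omega e^{b^TX})E(\psi).
\]
Since $\mu$ has mass $E(\delta)$, (\ref{score}) is nonnegative.\qed

To prove Theorem~\ref{th:ray}, take $\psi=Z$ and $b=\beta$. By (\ref{der}), $E_{c,a}Z$ has derivative $-\Cov_{c,a}(Z,e^Z)<0$ in $a$, for every $c$. Similarly, $w(a)=E_{\beta,a}r$ has derivative $-\Var_{\beta,a}(r)<0$. Moreover $\bar B=m$. Lemma~\ref{lem:upper} gives $U_Z(\beta)\le0$, strictly for a coarse scheme. As $U_Z(k\beta)$ is the derivative of the strictly concave function $k\mapsto\ell(k\beta)$, part (1) follows. Lemma~\ref{lem:lower} gives part (2).

For part (3), $X$ is independent of $(A,\xi)$ given $Z$. We may therefore replace $X$ by $E(X\mid Z)=\alpha+\gamma Z$ in each expectation defining $U(\kappa\beta)$. The terms in $\alpha$ cancel, leaving $U(\kappa\beta)=\gamma\,U_Z(\kappa\beta)=0$.\qed

\section{Proof of Theorem \ref{th:box}}\label{app:box}
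If $\beta_j=0$, then $X_j$ is independent of all the other variables. Setting $b_j=0$ makes $U_j$ vanish and leaves the other scores as in the model without $X_j$. We remove such covariates and rescale the others, so that $\beta=(1,\dots,1)^T$.

\paragraph{Step 1: a concavity property.}
Fix $c\in[0,2]^p$. For $J\subset\{1,\dots,p\}$, put $W_J=\exp(\sum_{k\in J}X_k)$ and
\[
 M_J(s)=E\exp\Big(\sum_{k\in J}c_kX_k-sW_J\Big),\qquad \eta_J(s)=-sM_J'(s)/M_J(s).
\]
Let $E_s$ and $\Var_s$ refer to the law tilted by the integrand of $M_J(s)$. Then
\begin{equation}\label{eta}
 \eta_J(s)=E_s(sW_J),\qquad s\eta_J'(s)=E_s(sW_J)-\Var_s(sW_J).
\end{equation}
We claim that $\eta_J$ is nondecreasing for $0<s\le\tau\operatorname{ess\,sup}W_{J^c}$. Equivalently, $x\mapsto M_J(e^x)$ is log-concave on the corresponding range.

Assume B1. The function $M_\emptyset(e^x)=\exp(-e^x)$ is log-concave. If $k\notin J$ and $X_k$ has a log-concave density $f_k$, then
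\[
 M_{J\cup\{k\}}(e^x)=\int M_J(e^{x+z})\,e^{c_kz}f_k(z)\,dz.
\]
Marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). By induction, it remains to treat the case where $J$ consists of the binary covariate alone.

After rescaling $s$, we may then take $W_J\in\{1,\rho\}$ with $1<\rho\le3$. The tilted odds $o$ of the value $\rho$ satisfy $o\le9e^{-(\rho-1)s}$. By (\ref{eta}), $\eta_J'(s)\ge0$ is equivalent to
\[
 (\rho-1)s\le\frac{(1+o)(1+\rho o)}{(\rho-1)o}.
\]
The left side is at most $\log9-\log o$. For fixed $o$, the right side decreases in $\rho$, so it is at least $2+1/(2o)$. The inequality follows from $1/(2o)+\log o\ge1-\log2$ and $\log18<3$.

Now assume B2. Write $s=a\operatorname{ess\,sup}W_{J^c}$ with $a\le\tau$. By independence, $sW_J$ lies in $[l,h]=[aH_-/\tau,\,aH_+/\tau]$. A variable in $[l,h]$ with mean $z$ has variance at most
\[
 (h-z)(z-l)\le z(\sqrt h-\sqrt l)^2\le z.
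\]
By (\ref{eta}), the claim holds in this case too.

Finally, $\eta_J$ is positive and analytic on $(0,\infty)$, with $\eta_J(0+)=0$. It is therefore strictly increasing on the stated range.

\paragraph{Step 2: two covariance inequalities.}
For $c\in[0,2]^p$, $0<a\le\tau$ and $j\ne k$, we have
\begin{equation}\label{cov}
 \Cov_{c,a}(X_j,r)>0,\qquad \Cov_{c,a}(X_j,X_k)\le0.
\end{equation}
These are versions of the monotonicity and negative dependence of log-concave variables given their sum (Efron, 1965; Joag-Dev and Proschan, 1983), and they follow directly from Step 1.

For the first, $E_{c,a}(ar\mid X_j)=\eta_J(ae^{X_j})$ with $J=\{j\}^c$, and this is strictly increasing in $X_j$. For the second, take $J=\{j,k\}^c$. Under $P_{c,a}$, the law of $X_k$ given $X_j=x$ is proportional to $e^{c_kz}M_J(ae^{x+z})P(X_k\in dz)$. By Step 1, this family decreases in $x$ in the likelihood ratio order. Hence $E_{c,a}(X_k\mid X_j)$ is nonincreasing in $X_j$.

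\paragraph{Step 3: the score on the faces of the unit cube.}
Let $b\in[0,1]^p$ with $b_j=1$. We apply Lemma~\ref{lem:upper} with $\psi=X_j$. Condition (ii) follows from (\ref{der}) and (\ref{cov}), because $\beta$, $b$ and $b+\beta$ lie in $[0,2]^p$. Condition (i) follows in the same way from
\[
 \log w(a)=\int_0^1\sum_kb_k\,E_{\beta+\lambda b,\,a}(X_k)\,d\lambda.
\]
For (iii), move $c$ along the segment from $b$ to $\beta$. Only coordinates $k\ne j$ change, and they increase. By (\ref{der}) and (\ref{cov}), $E_{c,a}X_j$ does not increase, so $\bar B\ge m$.

Thus $U_j\le0$ on the face $b_j=1$, strictly if the scheme is coarse. By Lemma~\ref{lem:lower}, $U_j\ge0$ on the face $b_j=0$. At the maximizer of $\ell$ over $[0,1]^p$, the Karush--Kuhn--Tucker conditions give the opposite inequalities on these faces, and $U_j=0$ if $0<b_j<1$. Hence $U=0$ at that point, which is therefore $\beta^*$. For a coarse scheme, it cannot lie on a face $b_j=1$.\qed

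\section{Proof of Theorem \ref{th:conv}}\label{app:conv}
\begin{lem}\label{lem:inflate}
In the setting of Section~\ref{sec:sharp}, suppose that $\Cov_{\beta,a}(X_1,r)<0$ for some $a>0$. Then there are mid-point schemes with $\beta_1^*>\beta_1$ and with $\tau>a$ arbitrarily close to $a$.
\end{lem}
\pf Let $m(s)=E_{\beta,s}X_1$, so that $m'(a)>0$. Let $g$ be the density of $A$, and put $\bar\theta=\int\theta\,\nu(d\theta)\in\{1/2,1\}$. Consider first the scheme with monitoring set $[0,a]\cup\{a+d\}$ or $[0,a]\cup\{a+4d\}$, each with probability $1/2$. Denote its score by $\widetilde U$.

The $r$-weighted mean of $X$ on $\{A>s\}$ equals $E(X\mid A=s)$. Exactly observed events therefore contribute nothing to $\widetilde U(\beta)$. The other events are recorded at two times. Up to errors $o(d)$, the quantities entering $\widetilde U_1(\beta)$ are as follows.
\[
\begin{array}{c|ccc}
 \text{time}&\text{event mass}&\text{mean of $X_1$ among events}&\text{weighted risk set mean}\\\hline
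 a+d/2&g(a)d/2&m(a)+m'(a)d/2&m(a)+(1-\theta)m'(a)d/2\\
 a+2d&2g(a)d&m(a)+2m'(a)d&m(a)+4(1-\theta)m'(a)d
\end{array}
\]
The second row uses the fact that the first group is censored at $a+d$. Hence
\[
 \widetilde U_1(\beta)=g(a)m'(a)d^2\big(\bar\theta/4+8\bar\theta-4\big)+o(d^2),
\]
which is positive for small $d$. Fix such a $d$.

Now use this scheme with probability $\varepsilon$, and otherwise use the monitoring set $[0,a_0]$, where $0<a_0<a$. The score of the mixture is $U^0+\varepsilon(\widetilde U-U^0)$, where $U^0$ is the score for exact observation on $[0,a_0]$. Both $U^0$ and $\widetilde U$ are smooth, $U^0(\beta)=0$, and
\[
 I:=-\nabla U^0(\beta)=\int_0^{a_0}\Cov_{\beta,s}(X)\,g(s)\,ds.
\]
As $a_0\to0$, $I/P(A\le a_0)$ tends to $\Cov_{\beta,0}(X)$. This matrix is positive definite, and it is diagonal by independence. We can thus fix $a_0$ so that the first coordinate of $I^{-1}\widetilde U(\beta)$ is positive. The implicit function theorem gives $\beta^*=\beta+\varepsilon I^{-1}\widetilde U(\beta)+o(\varepsilon)$. Hence $\beta_1^*>\beta_1$ for small $\varepsilon>0$, and $\tau=a+4d$.\qed

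Put $W=e^{\beta_2X_2}$, $M(s)=E(We^{-sW})$ and $\eta(s)=-sM'(s)/M(s)$. As in Step 2 above, $E_{\beta,a}(ar\mid X_1)=\eta(ae^{\beta_1X_1})$. Therefore
\begin{equation}\label{sign}
 \Cov_{\beta,a}(X_1,r)\quad\text{has the sign of}\quad\eta(ae^{\beta_1})-\eta(a).
\end{equation}

For part (1), log-concavity is sufficient by Theorem~\ref{th:box}. Conversely, suppose that $\beta_1^*\le\beta_1$ in all the stated cases. By Lemma~\ref{lem:inflate} and (\ref{sign}), $\eta$ is nondecreasing for every $\beta_2$. Hence $e^xM(e^x)$ is log-concave. This function is the density of $\log\zeta-\beta_2X_2$, where $\zeta$ is an independent standard exponential variable. Thus $X_2-\beta_2^{-1}\log\zeta$ has a log-concave density for every $\beta_2>0$. Let $\beta_2\to\infty$. A nondegenerate weak limit of log-concave laws on the line has a log-concave density (see Saumard and Wellner, 2014), which proves part (1).

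For part (2), choose $l<l'<h'<h$ with $\sqrt{h'}-\sqrt{l'}>1$. Let $\beta_2=1$ and $W\in\{l',h'\}$. Choose the two probabilities so that $W$ has mean $\sqrt{l'h'}$ under the law tilted by $We^{-W}$. Its tilted variance is then $\sqrt{l'h'}(\sqrt{h'}-\sqrt{l'})^2$, which exceeds its mean. By (\ref{eta}), $\eta'(1)<0$. By (\ref{sign}), Lemma~\ref{lem:inflate} applies with $a=1$ for all small $\beta_1>0$. Taking $\beta_1$ and $\tau-1$ small ensures that $H_-=\tau l'\ge l$ and $H_+=\tau e^{\beta_1}h'\le h$.\qed

\section{Proof of Theorem \ref{th:unb}}\label{app:unb}
Put $\rho=e^{\beta_1}>1$ and fix $k>0$. Let $X_2$ take the values $0,1,2$ with probabilities proportional to $1,\varepsilon^2,\varepsilon^3$. Let $e^{\beta_2}=\varepsilon^{-3}$, and inspect everyone at times $k\varepsilon^6$ and $\varepsilon^3$. An individual with covariates $(x_1,x_2)$ has cumulative hazards $k\rho^{x_1}\varepsilon^{6-3x_2}$ and $\rho^{x_1}\varepsilon^{3-3x_2}$ at these times.

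As $\varepsilon\to0$, events in the second interval with $X=(x_1,1)$ have probability $\frac12\varepsilon^2(1-e^{-\rho^{x_1}})+o(\varepsilon^2)$. All other recorded events together have probability $O(\varepsilon^3)$. The mean of $X$ among recorded events therefore tends to $(q,1)$, where
\[
 q=\frac{1-e^{-\rho}}{2-e^{-1}-e^{-\rho}}\in(1/2,1).
\]

Write $b_2=\frac32\log(1/\varepsilon)+\gamma$. At the second mid-point, the contribution of $X=(x_1,x_2)$ to $E(R_\omega e^{b^TX})$ tends to
\[
 \tfrac12e^{b_1x_1},\qquad 0,\qquad \tfrac12\theta\exp(2\gamma+b_1x_1-k\rho^{x_1})
\]
for $x_2=0,1,2$ respectively. The covariates are bounded, so the first mid-point contributes $O(\varepsilon^3)$ to the score. Hence $U/P(\delta=1)$ converges, locally uniformly in $(b_1,\gamma)$, to the gradient of
\[
 \Lambda(b_1,\gamma)=qb_1+\gamma-\int\log\big\{1+e^{b_1}+\theta e^{2\gamma}(e^{-k}+e^{b_1-k\rho})\big\}\,\nu(d\theta).
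\]
The function $\Lambda$ is strictly concave. It has a maximizer $(\bar b_1,\bar\gamma)$, because $(q,1)$ is interior to the rectangle $[0,1]\times[0,2]$ spanned by the four exponents. By concavity, $\beta_1^*\to\bar b_1$.

The equation $\partial\Lambda/\partial\gamma=0$ says that the terms containing $e^{2\gamma}$ carry half of the weight, on average over $\theta$. With $\sigma(x)=e^x/(1+e^x)$, the equation $\partial\Lambda/\partial b_1=0$ then becomes
\[
 q=\tfrac12\sigma(\bar b_1)+\tfrac12\sigma\big(\bar b_1-k(\rho-1)\big).
\]
Since $\sigma<1$, it follows that $\bar b_1>k(\rho-1)+\sigma^{-1}(2q-1)$. The number $q$ does not depend on $k$. Choose $k$ so that this lower bound exceeds $K$, and then take $\varepsilon$ small.\qed

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Akhmedov, I. (2026). Least-false Cox coefficients under affine follow-up contamination: exact continuous- and grouped-time benchmarks. arXiv:2609.28872.

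Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. \emph{Ann. Statist.} 10, 1100--1120.

Breslow, N. (1974). Covariance analysis of censored survival data. \emph{Biometrics} 30, 89--99.

Bretagnolle, J. and Huber-Carol, C. (1988). Effects of omitting covariates in Cox's model for survival data. \emph{Scand. J. Statist.} 15, 125--138.

Efron, B. (1965). Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.} 36, 272--279.

Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. \emph{J. Amer. Statist. Assoc.} 72, 557--565.

Hertz-Picciotto, I. and Rockhill, B. (1997). Validity and efficiency of approximation methods for tied survival times in Cox regression. \emph{Biometrics} 53, 1151--1156.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

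Korn, E. L., Dodd, L. E. and Freidlin, B. (2010). Measurement error in the timing of events: effect on survival analyses in randomized clinical trials. \emph{Clin. Trials} 7, 626--633.

Kosorok, M. R., Lee, B. L. and Fine, J. P. (2004). Robust inference for univariate proportional hazards frailty regression models. \emph{Ann. Statist.} 32, 1448--1491.

Law, C. G. and Brookmeyer, R. (1992). Effects of mid-point imputation on the analysis of doubly censored data. \emph{Statist. Med.} 11, 1569--1578.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.} 17, 1009--1052.

Li, Y. and Ryan, L. (2004). Survival analysis with heterogeneous covariate measurement error. \emph{J. Amer. Statist. Assoc.} 99, 724--735.

Ma, J., Couturier, D.-L., Heritier, S. and Marschner, I. (2019). Proportional hazards model with partly interval censoring and its penalized likelihood estimation. arXiv:1904.06789.

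Oh, E. J., Shepherd, B. E., Lumley, T. and Shaw, P. A. (2018). Considerations for analysis of time-to-event outcomes measured with error: bias and correction with SIMEX. \emph{Statist. Med.} 37, 1276--1289.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. \emph{Statist. Surv.} 8, 45--114.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. \emph{Biometrika} 73, 363--369.

Zeng, L., Cook, R. J., Wen, L. and Boruvka, A. (2015). Bias in progression-free survival analysis due to intermittent assessment of progression. \emph{Statist. Med.} 34, 3181--3193.
\par\endgroup
\end{document}
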